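# The Price of Heavy-Tailed Rewards in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much additional data offline reinforcement learning needs when rewards have only a finite $(1+\alpha)$-th moment, and we answer without assuming any structure on the model. Take any algorithm that selects an acceptable policy from a finite class $\Pi$, using $n$ transitions with bounded rewards, with failure probability $e^{-L}$. We convert it into an algorithm that meets the same requirement from $N$ heavy-tailed transitions, with failure probability $e^{-L/2}$. In the worst case over problems, the necessary and sufficient inflation is

$$N/n \;\asymp\; |\Pi|^{\Theta(1/L)}+(n/L)^{\frac{1-\alpha}{2\alpha}},$$

up to a factor on the second term that is polylogarithmic in $N/n$, and constant when $L\gtrsim\log|\Pi|$. For off-policy evaluation the first term is absent. Thus, under finite variance, heavy tails never cost more than a constant factor for evaluation, but they can make optimization arbitrarily harder. This separation disappears once $L\gtrsim\log|\Pi|$, so regret bounds that pay for a union bound over policies transfer to heavy-tailed rewards. The conversion calls the original algorithm exponentially many times, and we prove that every universal black-box conversion must do so.

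## 1 INTRODUCTION

Offline reinforcement learning (RL) evaluates and improves policies from logged data. Its theory covers many combinations of function class and coverage condition, and nearly all of it assumes bounded or sub-Gaussian rewards. Rewards such as revenues, losses and delays often violate this assumption.

Zhu et al. (2024) proposed to repair this with one general wrapper. They run an existing algorithm for off-policy evaluation (OPE) or offline policy optimization (OPO) on disjoint folds, and combine the outputs by a median or a lower quantile. They prove error bounds for two OPE estimators that are linear in the rewards, and give no regret bound for OPO. Their program raises a basic question: *can every guarantee for bounded rewards be carried over to heavy-tailed rewards, and at what cost?*

A bandit example shows the difficulty. There are very many arms, and each is logged at most once. Half are safe, with mean $0$, and half are risky, with mean $-\Delta$. With bounded rewards, one observation can raise the probability that an arm is safe by order $\Delta$. Now let the safe arms always pay $0$, and let the risky arms pay $-1/\Delta$ with probability $\Delta^2$ and $0$ otherwise. The second moment is at most one, yet no observation raises the probability of safety by more than order $\Delta^2$. Logging more arms does not help. We show that, in the worst case, this obstruction and the usual slowdown of mean estimation account for the entire cost of heavy tails.

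### 1.1 Contribution

First, we give a conversion, *signed resampling*, that applies to every base algorithm and every model class (Theorems 1 and 2). It needs no linearity, convexity, realizability or coverage. One consequence is a heavy-tailed regret bound under general function approximation and single-policy coverage (Corollary 2).

Second, we prove a matching lower bound (Theorem 3). It identifies the factor $|\Pi|^{\Theta(1/L)}$, which has no counterpart in mean estimation and separates OPO from OPE.

Finally, we show that no wrapper making subexponentially many calls to its base algorithm is universal (Theorem 4). This includes all methods that aggregate a moderate number of folds or bootstrap samples.

## 2 RELATED WORKS

**Offline RL with bounded rewards.** Pessimism gives guarantees under single-policy coverage in tabular models (Li et al., 2024), linear models (Jin et al., 2021) and general function classes (Xie et al., 2021). Results of this type are the inputs to our theorems.

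**Heavy-tailed RL.** Bubeck et al. (2013) treat bandits, Zhuang and Sui (2021) and Chen et al. (2026) tabular models, and Huang et al. (2023) linear models. Cassel and Rosenberg (2026) analyze a tabular quantile-of-means ensemble. These works are online, and each designs an algorithm for a particular model. The closest work to ours is Zhu et al. (2024), from which we take the question.

**Reductions between noise models.** Zhong et al. (2021) give a reduction for bandits with symmetric noise, based on repeated pulls. Tajdini et al. (2026) reduce infinite-variance linear regression to the finite-variance case. Their reduction is efficient and adaptive, which ours is not, but it is specific to regression. We know of no earlier reduction that covers arbitrary policy optimization problems.

**Techniques.** Unbiased correction by signed weights is familiar from learning with noisy labels (Natarajan et al., 2013), and averaging over subsamples from U-statistics (Hoeffding, 1948). Proving a one-coordinate inequality and then tensorizing is the method of Bonami (1970). Comparisons between noise and erasure appear in Makur and Polyanskiy (2018) and Samorodnitsky (2020). Our new ingredient is Lemma 1. It shows that erasure makes a signed correction nearly contractive in $L^p$, for $p$ arbitrarily close to one and without a finite variance.

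## 3 PRELIMINARIES

**Markov decision process.** Consider a discounted Markov decision process with discount $\gamma\in[0,1)$ and initial distribution $\mathbb G$. A policy $\pi$ has Q-function $Q^\pi$ and value $J^\pi$. Bandits are the case of one state and $\gamma=0$.

A logged observation is $(X,R)$, where $X=(S,A,S')$ is a transition and $R$ is its reward. Write $r(X)=\mathbb E[R\mid X]$. An *instance* consists of the dynamics, the law of $X$ and the function $r$. It determines every $J^\pi$, but not the reward noise.

**Problem formulation.** Fix $\sigma>0$ and an instance with $|r|\le\sigma$. Its *two-point version* has the same law of $X$, and rewards in $\{-2\sigma,2\sigma\}$ with conditional mean $r(X)$. Any guarantee proved for random rewards in $[-2\sigma,2\sigma]$ applies to it.

We are given an algorithm `Base` that takes $n$ observations and returns a number (OPE) or a policy in a finite class $\Pi$ (OPO). We assume only that it succeeds on the two-point version. We observe $N$ transitions from the same instance with heavy-tailed rewards. If `Base` is randomized, we draw its seed once, independently of the data, and use that seed in all calls.

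**Failure of standard reductions.** Median-of-means amplifies a constant success probability that already holds under heavy tails. Here no such guarantee is available. Clipping at $\tau$ creates a bias of order $\tau^{-\alpha}$, which can move the instance out of the model class. Even when that is harmless, a base error of order $\tau\sqrt{L/N}$ leads to the rate $(L/N)^{\alpha/(2+2\alpha)}$. This has half the optimal exponent.

## 4 SIGNED RESAMPLING FOR ROBUST OFFLINE RL

Let $\lambda=8n/N$. For $y\in\mathbb R$, define weights on $\{-1,0,1\}$ by

$$q(0;y)=1-\lambda,\qquad q(\pm1;y)=\lambda\,\frac{1\pm y}{2}.$$

When $|y|\le1$, these describe a random operation: erase $y$ with probability $1-\lambda$, and otherwise round it to $\pm1$ without bias. When $|y|>1$, one weight is negative, and we keep it.

For $w\in\{-1,0,1\}^N$, let $T(w)$ be the output of `Base` on the first $n$ pairs $(X_i,2\sigma w_i)$ with $w_i\ne0$. If there are fewer than $n$ such pairs, $T(w)$ is a fixed default. Define a signed measure on outputs by

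$$\widehat\nu(E)=\sum_{w\in\{-1,0,1\}^N}\mathbb I\{T(w)\in E\}\prod_{i=1}^N q\Big(w_i;\frac{R_i}{2\sigma}\Big). \tag{1}$$

It has finite support and total mass one. Since $q$ is affine in $y$, its expectation is the law of the output on randomly erased two-point data. It remains to extract a decision despite the negative weights.

### 4.1 Signed Resampling for OPE

> **Algorithm 1** (`SR-OPE`). Input: data, `Base`, $\sigma$, accuracy $\varepsilon$.
> 1. Compute $\widehat\nu$ by (1).
> 2. For $j\in\mathbb Z$, let $I_j=[(2j-2)\varepsilon,(2j+2)\varepsilon)$.
> 3. Output $\widehat J=2j\varepsilon$ for a $j$ that maximizes $\widehat\nu(I_j)$.

### 4.2 Signed Resampling for OPO

Good value estimates lie close together, so one window collects their mass. Good policies need not resemble one another, and their mass may be spread over much of $\Pi$. We therefore randomize.

> **Algorithm 2** (`SR-OPO`). Input: data, `Base`, $\sigma$, exponent $p>1$.
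> 1. Compute $\widehat\nu$ by (1).
> 2. Output $\widehat\pi=\pi$ with probability proportional to $|\widehat\nu(\{\pi\})|^{p}$.

This rule multiplies the failure probability by about $|\Pi|^{p-1}$. On the other hand, controlling the negative weights in $L^p$ requires $\lambda\le e^{-C/(p-1)}$. Taking $p-1\approx L/\log|\Pi|$ balances the two effects and gives the inflation $|\Pi|^{O(1/L)}$.

## 5 THEORY

We use two assumptions.

**Assumption 1** (Independent transitions). The data are $N$ i.i.d. copies of $(X,R)$.

**Assumption 2** (Heavy-tailed rewards). For known $\alpha\in(0,1]$ and $\sigma>0$, we have $\mathbb E[|R|^{1+\alpha}\mid X]\le\sigma^{1+\alpha}$ almost surely.

Assumption 2 implies $|r|\le\sigma$. The noise may be skewed, may depend on $X$, and may have infinite variance. The moment bound is conditional, as is usual in the online literature. It is stronger than the unconditional bound used by Zhu et al. (2024).

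Below, $c_\alpha$ and $C_\alpha$ are positive constants that depend only on $\alpha$, and

$$\beta=\frac{1-\alpha}{2\alpha}.$$

We take $L\ge8$ and $n\ge L$. The latter can always be arranged, since `Base` may ignore observations. For $t\ge1$, our sample size condition is

$$N\ \ge\ \max\Big\{\,8n\Big(\frac{64}{\alpha}\Big)^{16t/\alpha},\ \ L\Big(\frac{2^{18}\,t\,n}{\alpha L}\Big)^{1+\beta}\Big\}. \tag{2}$$

We have not optimized the numerical constants. We begin with OPE.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and (2) holds with $t=1$. If `Base` estimates $J^\pi$ within $\varepsilon$ on the two-point version with probability at least $1-e^{-L}$, then Algorithm 1 satisfies*

$$\mathbb P\big(|\widehat J-J^\pi|>3\varepsilon\big)\le e^{-L/2}.$$

Thus $N=C_\alpha n(n/L)^\beta$ observations always suffice for OPE. The next theorem is our main upper bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and (2) holds with*

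$$t=1+\frac{\log|\Pi|}{L}.$$

*Run Algorithm 2 with $p=1+\alpha/(8t)$. Let $\mathcal G\subseteq\Pi$ be any set such that, on the two-point version, `Base` outputs a member of $\mathcal G$ with probability at least $1-e^{-L}$. Then*

$$\mathbb P(\widehat\pi\notin\mathcal G)\le e^{-L/2}.$$

The theorem holds instance by instance, and the algorithm does not know $\mathcal G$. It therefore preserves near-optimality, improvement over the behavior policy, and simultaneous comparison with all covered policies. It also applies to infinite policy classes that have a suitable finite cover, by rounding the output of `Base`.

Many regret bounds already pay for a union bound over $\Pi$. For these, $t$ can be taken constant.

**Corollary 1.** *Let $\Lambda\ge\max\{4,\log|\Pi|\}$. Suppose that for every $n$ and $\delta$ there is a base algorithm that, on the two-point version and with probability at least $1-\delta$, satisfies*

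$$J^\pi-J^{\widehat\pi}\le\Phi_\pi\Big(\frac{\Lambda+\log(1/\delta)}{n}\Big)\quad\text{for all }\pi\in\Pi.$$

*Here each $\Phi_\pi$ is nondecreasing and may depend on the unknown instance. Under Assumptions 1 and 2, if $N\ge C_\alpha(\Lambda+\log(1/\delta))$, then Algorithm 2 achieves, with probability at least $1-\delta$,*

$$J^\pi-J^{\widehat\pi}\le\Phi_\pi\Big(C_\alpha\Big[\frac{\Lambda+\log(1/\delta)}{N}\Big]^{\frac{2\alpha}{1+\alpha}}\Big)\quad\text{for all }\pi\in\Pi.$$

To illustrate, take as `Base` the Bellman-consistent pessimism of Xie et al. (2021). Let $\mu$ be the law of $(S,A)$, let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $\mathcal T^\pi$ be its Bellman operator. For a function class $\mathcal F$, define

$$\mathcal C_\pi=\max_{f\in\mathcal F}\frac{\big(\mathbb E_{d^\pi}[f-\mathcal T^\pi f]\big)^2}{\mathbb E_\mu[(f-\mathcal T^\pi f)^2]},$$

with $0/0=0$. This is at most the single-policy concentrability $\|d^\pi/\mu\|_\infty$.

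**Corollary 2.** *Let $\mathcal F$ be a finite class of functions bounded by $\sigma/(1-\gamma)$, with $Q^\pi\in\mathcal F$ and $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$. Let $\delta\le1/2$ and $\ell=\log(|\mathcal F||\Pi|/\delta)$. Under Assumptions 1 and 2, if $N\ge C_\alpha\ell$, then with probability at least $1-\delta$,*

$$J^\pi-J^{\widehat\pi}\le\frac{C_\alpha\,\sigma\sqrt{\mathcal C_\pi}}{(1-\gamma)^2}\Big(\frac{\ell}{N}\Big)^{\frac{\alpha}{1+\alpha}}\quad\text{for all }\pi\in\Pi.$$

We next show that both terms in (2) are necessary, even for algorithms that know the model class and have unlimited computation. An *OPO problem* consists of a class of instances, a policy class $\Pi$ and a tolerance $\varepsilon$. To solve it is to return a policy within $\varepsilon$ of the best in $\Pi$.

Consider all problems with $|\Pi|\le P$ that can be solved from $n$ observations with rewards in $[-2\sigma,2\sigma]$, with failure probability at most $e^{-L}$. Let $N^*(n,L,P)$ be the least $N$ for which each of them can be solved under Assumptions 1 and 2, with failure probability at most $e^{-L/2}$.

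**Theorem 3.** *There is a universal $c>0$ with the following property. Let $L\ge8$, $n\ge10^6L$, $P\ge2$ and $t=1+(\log P)/L$. Then*

$$c_\alpha\Big[e^{ct}+\Big(\frac nL\Big)^{\beta}\Big]\ \le\ \frac{N^*(n,L,P)}{n}\ \le\ e^{C_\alpha t}+C_\alpha t^{1+\beta}\Big(\frac nL\Big)^{\beta}.$$

*Moreover, the order $n(n/L)^\beta$ in Theorem 1 cannot be improved.*

We make three remarks.

- If $\log P=O(L)$, the bounds agree up to a constant: $N^*\asymp n(n/L)^\beta$.
- If $\alpha=1$, then $N^*/n$ is $P^{\Theta(1/L)}$ up to constant factors, for all $P$. In particular, at fixed confidence there are problems that need $O(1)$ bounded observations but $|\Pi|^{\Omega(1)}$ finite-variance observations. By Theorem 1, this never happens in OPE.
- In general, the lower bound gives $t\le C_\alpha\log(2+N^*/n)$. The factor $t^{1+\beta}$ is therefore polylogarithmic in the inflation.

Finally, evaluating (1) takes at most $\binom Nn2^n$ distinct calls to `Base`, which is $e^{O(n)}$ when $N=O(n)$. This order is unavoidable. A *wrapper* is any procedure that sees the data and may call `Base` on inputs of its choice, but has no other knowledge of the model class.

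**Theorem 4.** *Let $c=10^{-6}$, let $n\ge10^7$ be a multiple of $8$, and let $N$ be arbitrary. For every wrapper that makes at most $e^{cn}$ calls, there are an OPO problem with two policies and a base algorithm such that:*

1. *the base algorithm solves the problem from $n$ observations with rewards in $[-2,2]$, with failure probability at most $e^{-cn}$;*
2. *on some instance with $\mathbb E[R^2\mid X]\le1$, the wrapper fails with probability at least $1/3$ when given $N$ observations.*

## 6 CONCLUSIONS AND FUTURE WORKS

A universal robustification of offline RL exists. Its worst-case statistical cost has two sources: the slower rate of mean estimation, and the factor $|\Pi|^{\Theta(1/L)}$ that arises in policy selection. Its computational cost is necessarily exponential in the black-box model, so efficient methods must use properties of the base algorithm or the model.

Several questions remain. We have not determined the constant in the exponent of $|\Pi|$, or the correct power of $t$ in Theorem 3. Our optimality statements are worst-case over problems, and particular classes may allow a smaller cost. We also have not treated unknown $(\alpha,\sigma)$, unconditional moment bounds or dependent transitions.

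# Supplementary Materials

## A1 THEORETICAL PROOF

We use the inequalities of Hoeffding and Bernstein. We also use the Chernoff bound $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ for binomial $Z$.

### A1.1 An $L^p$ Inequality for Signed Resampling

**Lemma 1.** *Let $0<\rho\le\alpha\le1$, $p=1+\rho$ and $\eta>0$. Suppose that $\lambda>0$ satisfies*

$$\lambda^{\rho}\le\Big(\frac{\alpha}{64}\Big)^2\qquad\text{and}\qquad\lambda\le\frac{\rho}{64}\Big(\frac\eta8\Big)^{\frac{1-\alpha}{1+\alpha}}. \tag{3}$$

*Let $Y$ have mean $y\in[-1/2,1/2]$ and $\mathbb E|Y|^{1+\alpha}\le1$, and let $W$ have law $q(\cdot\,;y)$. Then, for every $g:\{-1,0,1\}\to\mathbb R$,*

$$\mathbb E\Big|\sum_w g(w)\,q(w;Y)\Big|^p\le(1+\eta)\,\mathbb E|g(W)|^p .$$

*Proof.* Let $\varphi(x)=|1+x|^p-1-px$, which is nonnegative by convexity. We first show that

$$\frac\rho4\min\{x^2,|x|^p\}\ \le\ \varphi(x)\ \le\ 2\min\{|x|^{1+\alpha},|x|^p\}. \tag{4}$$

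The derivative $\varphi'$ is locally absolutely continuous, with $\varphi''(z)=p\rho|1+z|^{\rho-1}$ for $z\neq-1$. Taylor's formula gives $\varphi(x)\ge\frac\rho2x^2(1+|x|)^{\rho-1}$, which implies the lower bound.

The map $z\mapsto\operatorname{sign}(z)|z|^\rho$ is $\rho$-Hölder with constant $2$. Hence $|\varphi'(x)|\le2p|x|^\rho$ and $\varphi(x)\le2|x|^p$. Concavity of $z\mapsto z^{p/2}$ gives $|1+x|^p\le1+\frac p2(2x+x^2)$, so also $\varphi(x)\le x^2$. Using the latter bound for $|x|\le1$ and the former for $|x|\ge1$ gives $\varphi(x)\le2|x|^{1+\alpha}$. This proves (4).

Both sides of the claimed inequality are continuous and homogeneous in $g$, so we may assume $g(0)=1$. Put

$$u_\pm=g(\pm1)-1,\qquad D=\max\{|u_+|,|u_-|\},\qquad U=u_+\frac{1+Y}2+u_-\frac{1-Y}2 .$$

Then $\sum_wg(w)q(w;Y)=1+\lambda U$, and

$$\begin{aligned}
\mathbb E|1+\lambda U|^p&=1+p\lambda\,\mathbb EU+\mathbb E\varphi(\lambda U),\\
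\mathbb E|g(W)|^p&=1+p\lambda\,\mathbb EU+\lambda\Big[\frac{1+y}2\varphi(u_+)+\frac{1-y}2\varphi(u_-)\Big].
\end{aligned}$$

Choose $u\in\{u_+,u_-\}$ with $|u|=D$. We have $(1\pm y)/2\ge1/4$ and $\mathbb E|g(W)|^p\ge1-\lambda\ge1/2$. It therefore suffices to prove

$$\mathbb E\varphi(\lambda U)\le\frac\lambda4\varphi(u)+\frac\eta2. \tag{5}$$

Since $|U|\le D\max\{1,|Y|\}$ and $\mathbb E\max\{1,|Y|\}^{1+\alpha}\le2$, (4) gives

$$\mathbb E\varphi(\lambda U)\le4\min\{(\lambda D)^{1+\alpha},(\lambda D)^p\}. \tag{6}$$

We distinguish three cases.

*Case 1: $D\le1$.* Let $a=(\eta/8)^{1/(1+\alpha)}$. For $z\ge0$ we have $z^{1+\alpha}\le a^{1+\alpha}+a^{\alpha-1}z^2$. The second condition in (3) says $\lambda\le\rho a^{1-\alpha}/64$. By (6) and (4),

$$\mathbb E\varphi(\lambda U)\le\frac\eta2+4a^{\alpha-1}\lambda^2D^2\le\frac\eta2+\frac{\lambda\rho D^2}{16}\le\frac\eta2+\frac\lambda4\varphi(u).$$

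*Case 2: $1\le D\le\lambda^{-1/2}$.* Let $x=\alpha/\rho\ge1$. The first condition in (3) and the inequality $64^{x-1}\ge x$ give

$$\lambda^{\alpha/2}\le\Big(\frac\alpha{64}\Big)^x\le\frac{\alpha}{64x}=\frac\rho{64}.$$

By (6) and (4),

$$\mathbb E\varphi(\lambda U)\le4\lambda D\,\lambda^{\alpha/2}\le\frac{\lambda\rho D}{16}\le\frac\lambda4\varphi(u).$$

*Case 3: $D\ge\lambda^{-1/2}$.* Now $D^\rho\ge64$ by (3), and in particular $D\geq 64$. Hence $\varphi(D)\ge D^p-3D\ge D^p/4$ and $\varphi(-D)\ge(D-1)^p\ge D^p/4$. Since $\lambda^\rho\le1/64$, (6) gives

$$\mathbb E\varphi(\lambda U)\le4\lambda^{1+\rho}D^p\le\frac{\lambda D^p}{16}\le\frac\lambda4\varphi(u).$$

This proves (5) in all cases. ∎

We now apply Lemma 1 to each observation. Let $Y_i=R_i/(2\sigma)$. Given the transitions, draw $W_1,\dots,W_N$ independently of one another, of the rewards and of the seed, with $W_i\sim q(\cdot\,;r(X_i)/(2\sigma))$.

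**Lemma 2.** *Suppose Assumptions 1 and 2 hold, (2) holds for some $t\ge1$, and $p=1+\alpha/(8t)$. Let $E$ be any set of outputs.*

*(a) $\mathbb E|\widehat\nu(E)|^p\le e^{L/8}\,\mathbb P(T(W)\in E)$.*

*(b) If, on the two-point version, `Base` outputs a member of $E$ with probability at most $e^{-L}$, then $\mathbb P(T(W)\in E)\le2e^{-L}$.*

*Proof.* (a) Take $\rho=\alpha/(8t)$ and $\eta=L/(8N)$. The first term of (2) gives $\lambda\le(\alpha/64)^{2/\rho}$. Since $1/(1+\beta)=1-\frac{1-\alpha}{1+\alpha}$, the second term gives

$$\lambda=\frac{8n}N\le\frac{\alpha}{2^{15}t}\Big(\frac LN\Big)^{\frac{1-\alpha}{1+\alpha}}\le\frac\rho{64}\Big(\frac{L}{64N}\Big)^{\frac{1-\alpha}{1+\alpha}}.$$

Thus (3) holds.

Condition on the transitions and the seed. The $Y_i$ are then independent, and each satisfies the hypotheses of Lemma 1. Let $g(w)=\mathbb I\{T(w)\in E\}$, and for $0\le j\le N$ define

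$$H_j=\sum_{w_1,\dots,w_j}g(w_1,\dots,w_j,W_{j+1},\dots,W_N)\prod_{i\le j}q(w_i;Y_i).$$

Then $H_0=g(W)$ and $H_N=\widehat\nu(E)$.

Fix $j\geq 1$, and condition further on $Y_1,\dots,Y_{j-1}$ and $W_{j+1},\dots,W_N$. There is then a fixed real function $h$ such that $H_{j-1}=h(W_j)$ and $H_j=\sum_wh(w)q(w;Y_j)$. Lemma 1, which allows $h$ to take either sign, gives $\mathbb E|H_j|^p\le(1+\eta)\mathbb E|H_{j-1}|^p$. Iterate, use $(1+\eta)^N\le e^{L/8}$, and remove the conditioning.

(b) The indicators $\mathbb I\{W_i\ne0\}$ are i.i.d. Bernoulli($\lambda$) and independent of the transitions. Given these indicators, the retained pairs $(X_i,2\sigma W_i)$ are i.i.d. from the two-point version. Their number is binomial with mean $8n$, so it is below $n$ with probability at most $e^{-n}\le e^{-L}$. ∎

### A1.2 Proof of Theorem 1

Let $I=[J^\pi-\varepsilon,J^\pi+\varepsilon]$. By Lemma 2(b), $\mathbb P(T(W)\notin I)\le2e^{-L}$. Choose $j^*$ with $2j^*\varepsilon\in(J^\pi-\varepsilon,J^\pi+\varepsilon]$, so that $I\subseteq I_{j^*}$. Call $j$ *far* if $|2j\varepsilon-J^\pi|>3\varepsilon$.

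Consider the family of sets consisting of $\mathbb R\setminus I_{j^*}$ and all $I_j$ with $j$ far. Each is disjoint from $I$, and each real number lies in at most three of them. By Markov's inequality and Lemma 2(a), the probability that some member $E$ has $|\widehat\nu(E)|\ge1/2$ is at most

$$2^p\,e^{L/8}\cdot3\cdot2e^{-L}\le14e^{-7L/8}\le e^{-L/2},$$

where we used $p\le9/8$ and $L\ge8$. Outside this event, $\widehat\nu(I_{j^*})>1/2$ because the total mass is one, while $\widehat\nu(I_j)<1/2$ for all far $j$. Hence the selected index is not far. ∎

### A1.3 Proof of Theorem 2

Since $\sum_\pi\widehat\nu(\{\pi\})=1$, Hölder's inequality gives $\sum_\pi|\widehat\nu(\{\pi\})|^p\ge|\Pi|^{1-p}$ for every dataset. Also $|\Pi|^{p-1}\le e^{L/8}$, because $\log|\Pi|\le tL$. By Lemma 2,

$$\begin{aligned}
\mathbb P(\widehat\pi\notin\mathcal G)&\le|\Pi|^{p-1}\sum_{\pi\notin\mathcal G}\mathbb E|\widehat\nu(\{\pi\})|^p\\
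&\le e^{L/4}\,\mathbb P(T(W)\notin\mathcal G)\ \le\ 2e^{-3L/4}\ \le\ e^{-L/2}.\qquad∎
\end{aligned}$$

### A1.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Take $L=2(\Lambda+\log(1/\delta))$. Then $L\ge8$, $t\le3/2$ and $e^{-L/2}\le\delta$. Set

$$n=\big\lfloor c_\alpha L(N/L)^{2\alpha/(1+\alpha)}\big\rfloor .$$

For small enough $c_\alpha$ and $N\ge L$, condition (2) holds. For $N\ge C_\alpha L$, we also have $n\ge L$ and $(\Lambda+L)/n\le C_\alpha(L/N)^{2\alpha/(1+\alpha)}$. Apply Theorem 2 to the base algorithm with parameters $n$ and $e^{-L}$, taking $\mathcal G$ to be the set of policies that satisfy its guarantee. ∎

*Corollary 2.* We verify the hypothesis of Corollary 1. The argument is that of Xie et al. (2021), included to confirm that it allows random bounded rewards.

Write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$ and $f(\mathbb G,\pi)=\mathbb E_{s\sim\mathbb G}f(s,\pi)$. Define

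$$\mathcal L_\pi(g,f)=\frac1n\sum_{i=1}^n\big(g(S_i,A_i)-R_i-\gamma f(S_i',\pi)\big)^2 .$$

Let $V=\sigma/(1-\gamma)$ and $\Lambda=4+\log(|\mathcal F|^2|\Pi|)$, and suppose $|R_i|\le2\sigma$. The difference $\mathcal L_\pi(g,f)-\mathcal L_\pi(\mathcal T^\pi f,f)$ is an average of i.i.d. terms. They have mean $m=\mathbb E_\mu[(g-\mathcal T^\pi f)^2]$, magnitude $O(V^2)$ and variance $O(V^2m)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$\mathcal L_\pi(g,f)-\mathcal L_\pi(\mathcal T^\pi f,f)\ge\tfrac12\mathbb E_\mu[(g-\mathcal T^\pi f)^2]-b$$

for all $g,f\in\mathcal F$ and $\pi\in\Pi$. Here $b=CV^2(\Lambda+\log(1/\delta))/n$ for a universal $C$.

Let $\mathcal F_\pi=\{f\in\mathcal F:\mathcal L_\pi(f,f)\le\min_{g\in\mathcal F}\mathcal L_\pi(g,f)+b\}$. On the event above, $Q^\pi\in\mathcal F_\pi$, and every $f\in\mathcal F_\pi$ satisfies $\mathbb E_\mu[(f-\mathcal T^\pi f)^2]\le4b$. The base algorithm maximizes $\min_{f\in\mathcal F_\pi}f(\mathbb G,\pi)$ over $\pi$. The telescoping identity $f(\mathbb G,\pi)-J^\pi=(1-\gamma)^{-1}\mathbb E_{d^\pi}[f-\mathcal T^\pi f]$ then gives

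$$J^{\widehat\pi}\ge\min_{f\in\mathcal F_{\widehat\pi}}f(\mathbb G,\widehat\pi)\ge\min_{f\in\mathcal F_\pi}f(\mathbb G,\pi)\ge J^\pi-\frac{2\sqrt{\mathcal C_\pi b}}{1-\gamma}.$$

Corollary 1 now applies. ∎

### A1.5 Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bounds, we may take $\sigma=1$ by scaling.

**The term $(n/L)^\beta$.** We use the standard rare-event construction (Bubeck et al., 2013; Devroye et al., 2016). Arm $0$ has mean $0$. Arm $1$ is the only logged arm and has mean $\pm\Delta$, where $\Delta=\sqrt{8L/n}$. Take $\varepsilon=\Delta/4$. With rewards in $[-2,2]$, the sign of the sample mean is wrong with probability at most $e^{-n\Delta^2/8}=e^{-L}$. Knowing the sign solves both OPO and the evaluation of arm $1$ exactly.

Now let $\zeta=\Delta^{(1+\alpha)/\alpha}\le1/2$. Let arm $1$ pay its mean divided by $\zeta$ with probability $\zeta$, and $0$ otherwise. Its $(1+\alpha)$-th moment is $\Delta^{1+\alpha}\zeta^{-\alpha}=1$.

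Under either sign, all $N$ rewards are zero with probability $(1-\zeta)^N\ge e^{-2\zeta N}$. An $\varepsilon$-optimal arm determines the sign, and so does an estimate within $3\varepsilon$. If $N\le L/(8\zeta)$, every algorithm therefore fails under one of the signs with probability at least $\frac12e^{-L/4}>e^{-L/2}$. Both tasks thus require

$$N>\frac{L}{8\zeta}=8^{-\beta-2}\,n\,(n/L)^\beta. \tag{7}$$

**The term $e^{ct}$.** Let $k\ge8\cdot10^5$, $n\ge8k$ and $d\ge1000$ be integers. Consider a bandit with $M=dk$ *probe* arms and one dummy arm of mean $0$. Each probe arm is either *safe*, with mean $0$, or *risky*, with mean $-1/8$. The behavior policy chooses a uniform probe arm with probability $\theta=8k/n$, and the dummy arm otherwise. A set of $k$ probe arms is *good* if at least $0.51k$ of them are safe.

Define the *selection rule* as follows. Clip each reward $R$ to $[-2,2]$, and then mark the observation with probability $(1+R/2)/2$. Return the first $k$ distinct probe arms that receive a mark, if there are that many.

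Under the *crash noise*, a risky arm pays $-8$ with probability $1/64$, and all other rewards are $0$. Second moments are at most one, so Assumption 2 holds for every $\alpha$. Under the *uniform prior*, the probe arms are independently safe with probability $1/2$.

**Lemma 3.** *(a) Suppose at least $0.499M$ probe arms are safe. From $n$ observations with rewards in $[-2,2]$, the selection rule returns a good set with probability at least $1-e^{-k/10^5}$.*

*(b) Take the uniform prior and $N$ observations with crash noise. There is an event $\mathcal E$, determined by the logged arms, with $\mathbb P(\mathcal E^c)\le32000(N/n)^2/d$. On $\mathcal E$, every set of $k$ probe arms has posterior probability at most $e^{-k/20000}$ of being good.*

*Proof.* (a) An observation is marked with probability $1/2$ on a safe arm and $15/32$ on a risky arm. Extend the data to an infinite sequence. While fewer than $k$ arms have been selected, at least $0.498M$ safe arms and at most $0.501M$ risky arms remain. Given the past, the next selected arm is therefore safe with probability at least

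$$\frac{0.498}{0.498+0.501\cdot15/16}>0.514.$$

The number of safe selections dominates $\mathrm{Bin}(k,0.514)$. So the selected set fails to be good with probability at most $e^{-2(0.004)^2k}$.

Until $k$ arms are selected, each observation adds one with conditional probability at least $\theta\cdot0.999\cdot\frac{15}{32}\ge2k/n$. Hence $n$ observations are insufficient with probability at most $e^{-k/4}$. The two failure probabilities sum to at most $e^{-k/10^5}$.

(b) The expected number of probe arms logged more than once is at most $\binom N2\theta^2/M\le32(N/n)^2k/d$. Let $\mathcal E$ be the event that this number is at most $k/1000$. Markov's inequality gives the bound on $\mathbb P(\mathcal E^c)$.

The arm types are independent under the posterior. An arm logged at most once is safe with posterior probability at most $1/(1+63/64)<0.504$. On $\mathcal E$, a good set must contain at least $0.509k$ safe arms that were logged at most once. This has posterior probability at most

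$$\mathbb P\big(\mathrm{Bin}(k,0.504)\ge0.509k\big)\le e^{-2(0.005)^2k}=e^{-k/20000}.\qquad∎$$

We return to Theorem 3. Take $k=\lceil10^5L\rceil$, so that $8k\le n$, and take $d=\lfloor P^{1/k}/e\rfloor$. If $d<128000$, then $t$ is bounded by a universal constant, and (7) already proves the theorem. Suppose then that $d\ge128000$.

Let $\Pi$ consist of the uniform distributions on sets of $k$ probe arms. Then $|\Pi|=\binom Mk\le(ed)^k\le P$. Let the class contain all instances with at least $0.499M$ safe probe arms, and let $\varepsilon=0.49/8$. The best policy in $\Pi$ has value $0$, so a policy is $\varepsilon$-optimal exactly when its set is good. By Lemma 3(a), this problem is solvable from $n$ bounded observations with failure probability at most $e^{-L}$.

Let $N\le n\sqrt{d/128000}$. By Lemma 3(b), every algorithm succeeds under the uniform prior and the crash noise with probability at most $1/4+e^{-k/20000}<0.26$. The class has prior mass at least $1-e^{-2\cdot10^{-6}M}>0.99$. Hence, on some instance in the class, the algorithm fails with probability greater than $1/2>e^{-L/2}$. It follows that

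$$\frac{N^*}{n}\ge\sqrt{\frac d{128000}}\ge c'P^{1/(2k)}\ge c'e^{c(t-1)}$$

for universal $c,c'>0$. Averaging this bound with (7) completes the proof. ∎

### A1.6 Proof of Theorem 4

Use the bandit of Lemma 3 with $k=n/8$. Choose $d\ge1000$ so large that $\mathbb P(\mathcal E^c)\le0.01$. Add two arms $a_+$ and $a_-$ that are never logged, and take $\Pi=\{a_+,a_-\}$ and $\varepsilon=1/2$.

Draw two type assignments $\xi^+$ and $\xi^-$ independently from the uniform prior. They define a class of two instances. In instance $z\in\{+,-\}$, the probe arms have types $\xi^z$, arm $a_z$ pays $1$, and the other added arm pays $0$. The base algorithm applies the selection rule to its input. It outputs $a_+$ if the rule returns a set that is good under $\xi^+$, and $a_-$ otherwise.

**The base algorithm succeeds.** With rewards in $[-2,2]$, the law of its output depends only on the instance. On instance $+$, Lemma 3(a) applies whenever $\xi^+$ has at least $0.499M$ safe arms. On instance $-$, the selected set is independent of $\xi^+$. The error probability, averaged over $(\xi^+,\xi^-)$, is therefore at most $e^{-2(0.01)^2k}$.

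Call the pair $(\xi^+,\xi^-)$ *valid* if the error probability is at most $e^{-k/10^5}\le e^{-cn}$ on both instances. By Hoeffding's and Markov's inequalities, the pair is valid with probability at least $0.99$.

**The wrapper fails.** Draw $z$ uniformly, and give the wrapper $N$ observations from instance $z$ with crash noise. First run it with a substitute oracle that always answers $a_-$. The law of the data does not depend on $z$, so this run outputs $a_z$ with probability at most $1/2$.

Each call in this run determines, through the selection rule, at most one set of $k$ probe arms. That set is a function of the data and the random seeds. On $\mathcal E$, it is good under $\xi^+$ with conditional probability at most $e^{-k/20000}$. This follows from Lemma 3(b) if $z=+$, and from independence and Hoeffding's inequality if $z=-$.

If none of these sets is good under $\xi^+$, the run with the true base algorithm is identical to the substitute run. The wrapper therefore succeeds with probability at most

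$$\tfrac12+0.01+e^{cn}e^{-n/160000}\le0.52 .$$

Conditional on the pair being valid, the success probability is at most $0.52/0.99<2/3$. Hence there are a valid pair and an instance $z$ on which the wrapper fails with probability at least $1/3$. ∎
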